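\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\def\RR{\mathbb{R}}
\def\Sph{\mathbb{S}}
\def\ones{\mathbf{1}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}

\title{A Note on the Number of Basins in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call an open set of neural networks with training loss below $\alpha$ a basin if it can be shrunk continuously to one network while the loss stays below $\alpha$. It is proved that for two-layer ReLU networks of width greater than $(d+1)N$, with $N$ samples in dimension $d$, all networks of loss below $\alpha$ are covered by $d+1$ basins, and that $d$ basins may not be enough. For deep networks the number of basins also stays bounded as the width grows. No width brings it down to one, unless a single neuron can replace a whole layer.
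\end{abstract}

\section{Introduction}
The low-loss region of a wide network has been pictured as a connected volume \cite{Benton,Fort}, as a single basin up to permutations of neurons \cite{Ainsworth,Entezari}, as a star domain \cite{Lin,Sonthalia}, and as a set whose topological obstructions fade with width \cite{Barannikov}. Theorems about entire sublevel sets of nonlinear networks say much less. They give paths between two points, with no barrier \cite{Kim,Nguyen19,Nguyen21,Simsek} or a small one \cite{Baturin,Freeman}, the absence of bad valleys \cite{Venturi}, or upper bounds on sums of Betti numbers \cite{Bucarelli}. In this paper we ask whether width turns a sublevel set into a single basin, and if not, how many basins there are.

Our starting point is the argument by which Nguyen \cite{Nguyen21} connects two solutions when a layer has $N+1$ neurons. It repeats two steps:
\begin{enumerate}
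\item A linear dependence among the features makes one neuron redundant, so its outgoing weights can be set to zero without changing the output.
\item This spare neuron is moved freely, and is used to bring in one neuron of the target network.
\end{enumerate}
The choice of spare neuron jumps as the starting point varies. A single basin requires more. It exists exactly when the connecting path can be chosen continuously in its endpoints \cite{Farber}, and then every sphere in the sublevel set can be filled. To our knowledge, even for loops this was not known at any width for ReLU networks on general data.

\paragraph{Main Contribution.}
We carry out the exchange for a whole family of networks at once. Each further neuron pays for one further parameter: width $N+k+1$ fills all spheres of dimension at most $k$ (Theorem \ref{thm:conn}), and this width is optimal. It follows that $d+1$ basins suffice for wide two-layer ReLU networks, and that a number independent of the width suffices for deep networks (Theorem \ref{thm:upper}).

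In the other direction, one basin is never enough, outside a degenerate case. At width $N+1$ and above, this rules out every continuous symmetric rule for merging models (Theorem \ref{thm:never}). The obstruction can be measured by a loss barrier that does not shrink with the width (Theorem \ref{thm:barrier}). ReLU autoencoders need exactly $d+1$ basins, and for $d\ge2$ they do not form a single basin even modulo permutations (Theorem \ref{thm:auto}).

These statements concern all networks with loss strictly below a given level. The conjectures of \cite{Entezari,Sonthalia} concern straight segments between solutions found by SGD, and are neither proved nor refuted here.

\paragraph{Preliminaries.}
Let $X\in\RR^{N\times d}$ have distinct rows $x_1,\dots,x_N$. A network with $L\ge2$ layers, hidden widths $n_1,\dots,n_{L-1}$ and $n_L=p$ outputs computes
\[
F_0=X,\qquad F_l=\sigma(F_{l-1}W_l+\ones b_l^T)\quad(1\le l<L),\qquad F_L=F_{L-1}W_L .
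\]
Its loss is $\Phi(\theta)=\Psi(F_L)$, where $\theta$ collects the parameters and $\Psi:\RR^{N\times p}\to\RR$ is convex. We study the open set
\[
S_\alpha=\{\theta:\Phi(\theta)<\alpha\},
\]
and always suppose that it is non-empty. All norms are Euclidean. The first assumption below is in force throughout, and the second is needed only in Theorem \ref{thm:never}.

\begin{assumption}\label{ass:act}
$\sigma$ is continuous and is not a polynomial.
\end{assumption}
\begin{assumption}\label{ass:tame}
$\sigma$ and $\Psi$ are definable in an o-minimal expansion of the real field.
\end{assumption}
By universal approximation \cite{Leshno}, Assumption \ref{ass:act} implies that the vectors $\sigma(Xw+b\ones)$ span $\RR^N$. Assumption \ref{ass:tame} covers ReLU, leaky ReLU, sigmoid and tanh, with the square or cross-entropy loss \cite{Wilkie}.

A \emph{basin} of a space $S$ is an open subset whose inclusion into $S$ is homotopic to a constant map. Let $\beta(S)$ be the least number of basins that cover $S$. This is the unnormalized Lusternik--Schnirelmann category \cite{CLOT}, and $\beta(S)=1$ means that $S$ is contractible. A space is \emph{$k$-connected} if it is non-empty and every map from a sphere $\Sph^j$, $0\le j\le k$, into it is null-homotopic. For $k=-1$ this just means non-empty, and for $k\le-2$ we impose no condition. All maps are continuous.

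\section{Some Auxiliary Results}

\begin{theorem}\label{thm:top}
\begin{enumerate}
\item \cite[Lemma 10.3]{Bjorner} Let a finite complex be the union of one or more $k$-connected subcomplexes, any two of which intersect in the same $(k-1)$-connected subcomplex. Then it is $k$-connected.
\item Let $B$ be a metric space and let $E\subseteq B\times\RR^q$ be open, with non-empty convex fibers over $B$. Then the projection $E\to B$ has a section, which is a homotopy inverse.
\item \cite[Section 2]{GRW} Let $B$ be a finite complex of dimension at most $k$, let $M$ be a metric space, and let $E\subseteq B\times M$ be open, with $k$-connected fibers over $B$. Then any two sections $B\to E$ are homotopic as maps into $E$.
\end{enumerate}
\end{theorem}
The first statement follows from the two-piece case by induction. The second follows from a partition of unity and straight lines in the fibers. In the third, $E\to B$ is a Serre microfibration because $E$ is open. The cited result, which extends a lemma of Weiss, says that a microfibration with $k$-connected fibers is a $(k+1)$-connected map. Such a map is injective on homotopy classes of maps from $B$.

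The next lemma is classical \cite{CLOT}. We include the proof of the form that we need.

\begin{lemma}\label{lem:cover}
Let $S$ be $k$-connected, $k\ge0$. Suppose that there are an open set $K\subseteq\RR^P$ and maps $f:S\to K$, $g:K\to S$ with $gf$ homotopic to the identity. Then $\beta(S)\le\lfloor P/(k+1)\rfloor+1$.
\end{lemma}
\begin{proof}
Triangulate $K$ and subdivide barycentrically. Color each vertex by the dimension of the simplex whose barycenter it is, so that the vertices of every new simplex have distinct colors. Split the colors $0,\dots,P$ into $\lfloor P/(k+1)\rfloor+1$ groups of size at most $k+1$.

For a group $I$, let $O_I$ be the set of points with a positive barycentric coordinate at some vertex colored in $I$. These open sets cover $K$. Shrinking the other coordinates deforms $O_I$ onto a complex of dimension at most $k$, so $g$ is null-homotopic on $O_I$. Hence the sets $f^{-1}(O_I)$ are basins, and they cover $S$.
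\end{proof}

We now give a finite model of the exchange in \cite{Nguyen21}. Let $T$ be the star with $m$ edges. Its points are pairs $(i,t)$ with $1\le i\le m$ and $0\le t\le1$, where all points $(i,0)$ are identified with the center $o$. We call $(i,1)$ tip $i$. A point of $T^n$ describes $n$ neurons, each of which either holds one of $m$ given features or is spare and in transit.

\begin{lemma}\label{lem:exchange}
Let $u_1,\dots,u_m$ span $\RR^N$. Let $\mathcal U$ be a non-empty family of subspaces of $\RR^N$ that is closed under passing to larger subspaces. For a subspace $V$ of codimension $c$, the set
\[
C_n(V)=\big\{z\in T^n:\ V+\Span\{u_i:\text{some $z_j$ is tip $i$}\}\in\mathcal U\big\}
\]
is $(n-c-1)$-connected.
\end{lemma}
\begin{proof}
The set of occupied tips can only grow on passing to a face of a cell, so $C_n(V)$ is a subcomplex of $T^n$. If $c=0$, it equals $T^n$ and is contractible. If $c\ge1$ and $n=0$, there is nothing to prove. Let $c,n\ge1$ and use induction on $n$.

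The configurations in which the last neuron is not needed form the subcomplex $D=C_{n-1}(V)\times T$, which is $(n-c-2)$-connected. For each $i$ with $u_i\notin V$, put
\[
D_i=D\ \cup\ \big(C_{n-1}(V+\RR u_i)\times\{(i,1)\}\big).
\]
There is at least one such $i$. The sets $D_i$ cover $C_n(V)$, and any two of them intersect in $D$. Since $C_{n-1}(V)\subseteq C_{n-1}(V+\RR u_i)$, sliding the last neuron to tip $i$ is a deformation retraction of $D_i$ onto $C_{n-1}(V+\RR u_i)\times\{(i,1)\}$. Here both $n$ and $c$ have dropped by one, so $D_i$ is $(n-c-1)$-connected. Theorem \ref{thm:top}(1) finishes the proof.
\end{proof}

When the $u_i$ form a basis, $V=0$ and $\mathcal U=\{\RR^N\}$, this recovers the connectivity of the complex $\mathrm{Hom}(K_N,K_n)$ of Babson and Kozlov \cite{BK}.

For $\phi:\RR^a\to\RR^N$ and $v=(v_1,\dots,v_n)\in(\RR^a)^n$, write $\phi(v)$ for the $N\times n$ matrix with columns $\phi(v_j)$.

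\begin{lemma}\label{lem:layer}
Let $\phi:\RR^a\to\RR^N$ be continuous, with values spanning $\RR^N$. Let $U\subseteq\RR^{N\times q}\times\RR^e$ be open and $k$-connected, $k\ge0$. If $n\ge N+k+1$, then
\[
\widetilde U=\big\{(v,A,\eta)\in(\RR^a)^n\times\RR^{n\times q}\times\RR^e:\ (\phi(v)A,\eta)\in U\big\}
\]
is $k$-connected.
\end{lemma}
\begin{proof}
Choose $v_1^*,\dots,v_N^*$ so that $G=[\phi(v_1^*),\dots,\phi(v_N^*)]$ is invertible. Let $A^*(Z)\in\RR^{n\times q}$ be $G^{-1}Z$ padded with zero rows. Then
\[
\iota(Z,\eta)=\big((v_1^*,\dots,v_N^*,0,\dots,0),\,A^*(Z),\,\eta\big)
\]
maps $U$ into $\widetilde U$, which is therefore non-empty.

Let $B$ be a sphere of dimension at most $k$, and let $\theta(s)=(v(s),A(s),\eta(s))$ map $B$ into $\widetilde U$. Put $Z(s)=\phi(v(s))A(s)$. Since $U$ is $k$-connected, it is enough to show that $\theta$ is homotopic to $s\mapsto\iota(Z(s),\eta(s))$. By compactness there is $\epsilon>0$ such that $(Z',\eta(s))\in U$ whenever $\|Z'-Z(s)\|<\epsilon$.

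Set $v_{n+i}(s)=v_i^*$ for $1\le i\le N$, and take the star $T$ with $m=n+N$ edges. For $y=(i,t)\in T$ define
\[
\hat v(s,y)=\min(2t,1)\,v_i(s),\qquad \gamma(y)=\max(2t-1,0).
\]
Thus a neuron moves its incoming weights on the inner half of an edge, and switches on its outgoing weights on the outer half. Let $E\subseteq B\times T^n\times\RR^{n\times q}$ be the open set of triples $(s,z,A)$ with
\[
\Big\|\sum_{j=1}^n\gamma(z_j)\,\phi(\hat v(s,z_j))\,A_{j:}-Z(s)\Big\|<\epsilon .
\]
By the choice of $\epsilon$, we obtain a map $\mathrm{ev}:E\to\widetilde U$,
\[
\mathrm{ev}(s,z,A)=\Big(\big(\hat v(s,z_j)\big)_{j=1}^n,\ \mathrm{diag}\big(\gamma(z_1),\dots,\gamma(z_n)\big)A,\ \eta(s)\Big).
\]

We claim that the fiber $E_s$ over each $s\in B$ is $k$-connected. Put $u_i=\phi(v_i(s))$. Let $\mathcal U$ consist of the subspaces that contain the columns of some matrix at distance less than $\epsilon$ from $Z(s)$. Forgetting $A$ maps $E_s$, with convex fibers, onto
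\[
O=\big\{z\in T^n:\ \Span\{u_i:\text{some $z_j=(i,t)$ has $t>1/2$}\}\in\mathcal U\big\}.
\]
By Theorem \ref{thm:top}(2), this is a homotopy equivalence. The homotopy $t\mapsto\min((1+\lambda)t,1)$, $0\le\lambda\le1$, applied in every coordinate, preserves both $O$ and its subset $C_n(0)$. At $\lambda=1$ it sends $O$ into $C_n(0)$. So $E_s$ is homotopy equivalent to $C_n(0)$, which is $(n-N-1)$-connected by Lemma \ref{lem:exchange}. This proves the claim.

By Theorem \ref{thm:top}(3), the two sections
\begin{align*}
s&\mapsto\big(s,\ ((1,1),\dots,(n,1)),\ A(s)\big),\\
s&\mapsto\big(s,\ ((n+1,1),\dots,(n+N,1),o,\dots,o),\ A^*(Z(s))\big)
\end{align*}
are homotopic in $E$. Their images under $\mathrm{ev}$ are $\theta(s)$ and $\iota(Z(s),\eta(s))$.
\end{proof}

\section{Sufficiency of Few Basins for Wide Networks}
We first show that wide networks have no holes of low dimension. For $k=0$, the architectures allowed below include the pyramidal networks of \cite{Nguyen21}.

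\begin{theorem}\label{thm:conn}
Let $k\ge0$ and $\boxed{n_1\ge N+k+1}$. Suppose that for each further hidden layer $l$, either $n_l\ge N+k+1$, or $\sigma$ is a homeomorphism of $\RR$ and $n_l\ge n_{l+1}+k+1$. Then $S_\alpha$ is $k$-connected.
\end{theorem}
\begin{proof}
For $1\le l<L$, the loss is a continuous function of $Z_l=F_lW_{l+1}$ and of the later parameters $\eta_l=(b_{l+1},W_{l+2},\dots,W_L)$, where $\eta_{L-1}$ is empty. Regard $(Z_l,\eta_l)$ as free variables, and let $U_l$ be the open set on which this function is below $\alpha$. Put $U_0=S_\alpha$. Then
\begin{equation}\label{eq:peel}
U_{l-1}=\big\{(v,W_{l+1},\eta_l):\ (\phi_l(v)W_{l+1},\eta_l)\in U_l\big\},
\end{equation}
with the following notation. For $l=1$, the vector $v_j=(w,b)\in\RR^{d+1}$ holds the incoming weights and bias of neuron $j$, and $\phi_1(w,b)=\sigma(Xw+b\ones)$. For $l\ge2$, the vector $v_j=(z,b)\in\RR^{N+1}$ holds column $j$ of $Z_{l-1}$ and entry $j$ of $b_l$, and $\phi_l(z,b)=\sigma(z+b\ones)$. In both cases the values of $\phi_l$ span $\RR^N$.

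The set $U_{L-1}=\{\Psi<\alpha\}$ is convex and non-empty. Suppose that $U_l$ is $k$-connected. If $n_l\ge N+k+1$, then so is $U_{l-1}$, by Lemma \ref{lem:layer}.

Otherwise $l\ge2$, and $H=\sigma(Z_{l-1}+\ones b_l^T)$ can replace $Z_{l-1}$ as a free variable. Up to the Euclidean factor that carries $b_l$, the set $U_{l-1}$ is then $\{(H,W_{l+1},\eta_l):(HW_{l+1},\eta_l)\in U_l\}$. Apply Lemma \ref{lem:layer} to the transposed product $W_{l+1}^TH^T$, taking for $\phi$ the identity of $\RR^{n_{l+1}}$. Since $n_l\ge n_{l+1}+k+1$, the set $U_{l-1}$ is again $k$-connected. Downward induction gives the theorem.
\end{proof}

To count basins, it remains to deform $S_\alpha$ through a set whose dimension is linear in the width.

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item For a two-layer ReLU network of width $n>N$, with any number of outputs,
\[
\beta(S_\alpha)\le\Big\lfloor\frac{nd}{n-N}\Big\rfloor+1 .
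\]
In particular, $\boxed{\beta(S_\alpha)\le d+1}$ when $n>(d+1)N$.
\item For an $L$-layer network whose hidden layers all have width $n\ge2N$,
\[
\beta(S_\alpha)\le2(d+1)+2(L-2)(N+1)+p+1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $S_\alpha$ is $(n-N-1)$-connected by Theorem \ref{thm:conn}, and we apply Lemma \ref{lem:cover}.

(1) Write $\phi=\phi_1$. Let $\Omega\subseteq(\RR^{d+1})^n$ be the open set of first layers $v$ for which some $W_2$ gives loss below $\alpha$. Membership in $\Omega$ depends only on the column span of $\phi(v)$, and is kept when this span grows. By Theorem \ref{thm:top}(2), the projection $S_\alpha\to\Omega$ has a homotopy inverse $g$.

Consider the paraboloid $\Pi=\{(w,b):b=1-\|w\|^2\}\cong\RR^d$. A point $(w,b)$ outside the ray $\{w=0,\ b\le0\}$ is carried into $\Pi$ by the continuous positive factor $2/(b+\sqrt{b^2+4\|w\|^2})$. The closure of $\{y:\|y\|\ge1,\ \phi(y)\ne0\}$ misses that ray, because $\phi$ vanishes near $(0,b)$ for $b<0$. By the Tietze extension theorem, there is a map $\pi:\RR^{d+1}\to\Pi$ such that $\pi(y)$ is a positive multiple of $y$ whenever $\|y\|\ge1$ and $\phi(y)\ne0$.

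For $\theta=(v,W_2)\in S_\alpha$, put $\delta(\theta)=\min\{1,\dist(\theta,S_\alpha^c)\}/(2n)$. Setting to zero all $v_j$ with $\|v_j\|\le\delta(\theta)$ leaves $\theta$ in $S_\alpha$. Hence the neurons with $\|v_j\|>\delta(\theta)$ and $\phi(v_j)\ne0$ reach loss below $\alpha$ on their own. Along the segment from $v$ to
\[
f(\theta)=\big(\pi(v_1/\delta(\theta)),\dots,\pi(v_n/\delta(\theta))\big),
\]
these neurons are only multiplied by positive numbers. ReLU is positively homogeneous, so the segment stays in $\Omega$. Thus $f$ is homotopic to the projection, and $gf$ is homotopic to the identity. The map $f$ takes values in $\Omega\cap\Pi^n$, which is homeomorphic to an open subset of $\RR^{nd}$. Lemma \ref{lem:cover} gives the bound. Finally, $nd/(n-N)<d+1$ when $n>(d+1)N$.

(2) We use the sets in \eqref{eq:peel}. By downward induction we construct open sets $K_l\subseteq\RR^{P_l}$, maps $f_l:U_l\to K_l$ and $g_l:K_l\to U_l$, and a homotopy from the identity to $g_lf_l$ which, for $l\ge1$, keeps $Z_l$ fixed. Start with $K_{L-1}=U_{L-1}$, $P_{L-1}=Np$ and identity maps.

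Given these data for $l$, write $g_l(\kappa)=(Z(\kappa),\eta(\kappa))$ and $\epsilon(\kappa)=\min\{1,\dist(g_l(\kappa),U_l^c)\}$. Let $K_{l-1}$ be the open set of pairs $(v,\kappa)$, $\kappa\in K_l$, for which
\begin{equation}\label{eq:tol}
\|\phi_l(v)A-Z(\kappa)\|<\epsilon(\kappa)
\end{equation}
has a solution $A$. Theorem \ref{thm:top}(2) gives a continuous solution $A(v,\kappa)$. Define
\[
f_{l-1}(v,W,\eta)=\big(v,f_l(\phi_l(v)W,\eta)\big),\qquad g_{l-1}(v,\kappa)=\big(v,A(v,\kappa),\eta(\kappa)\big).
\]
For $\kappa=f_l(\phi_l(v)W,\eta)$ we have $Z(\kappa)=\phi_l(v)W$, so $W$ solves \eqref{eq:tol} and $f_{l-1}$ maps into $K_{l-1}$. For the homotopy, first move $\eta$ to $\eta(\kappa)$ by the homotopy at level $l$. Then move $W$ linearly to $A(v,\kappa)$ through solutions of \eqref{eq:tol}. Both moves stay in $U_{l-1}$ and fix $v$, hence also $Z_{l-1}$ when $l\ge2$.

Each step adds the dimension of $v$, so $P_0=n(d+1)+(L-2)n(N+1)+Np$. Since $n-N\ge n/2\ge N$, Lemma \ref{lem:cover} gives the bound.
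\end{proof}

\section{Necessity of Several Basins at Every Width}
A \emph{merging rule} for $m\ge2$ models is a continuous map $M:S_\alpha^m\to S_\alpha$ that does not depend on the order of its arguments and satisfies $M(\theta,\dots,\theta)=\theta$. Averaging the weights would be such a rule if $S_\alpha$ were convex.

\begin{theorem}\label{thm:never}
Let Assumption \ref{ass:tame} hold, with any depth and any widths. Suppose that for some hidden layer $l$, loss below $\alpha$ cannot be reached when that layer is cut down to one neuron. Then $\beta(S_\alpha)\ge2$. If moreover all hidden widths are at least $N+1$, there is no merging rule for any $m\ge2$.
\end{theorem}
\begin{proof}
The function $h(\theta)=\|\theta\|^2+1/(\alpha-\Phi(\theta))$ on $S_\alpha$ is continuous and definable, and has compact sublevel sets. By the triviality and triangulation theorems \cite[Chapters 8 and 9]{Dries}, for large $R$ the set $K=\{h\le R\}$ is a deformation retract of $S_\alpha$ and is homeomorphic to a finite complex.

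A cyclic shift of the neurons of layer $l$ maps $K$ to itself. At a fixed point these neurons would all be equal and could be replaced by one, so there is no fixed point. By the Lefschetz fixed point theorem, $K$ does not have the rational homology of a point. Hence $S_\alpha$ is not contractible.

The second claim uses Eckmann's argument on spaces with means \cite{Eckmann}, which also underlies topological social choice \cite{CH}. By Theorem \ref{thm:conn}, $S_\alpha$ is connected. So there is a least $j\ge1$ with $H_j(S_\alpha;\mathbb Q)\ne0$. Fix $\theta_0\in S_\alpha$. By the K\"unneth formula, the diagonal $S_\alpha\to S_\alpha^m$ induces on $H_j$ the sum of the $m$ coordinate inclusions based at $\theta_0$. Given a merging rule, the map $\mu(\theta)=M(\theta,\theta_0,\dots,\theta_0)$ therefore satisfies $m\mu_*=\mathrm{id}$ on $H_j(S_\alpha;\mathbb Q)$. But $\mu_*$ preserves the non-zero, finitely generated lattice of integral classes, and division by $m$ does not.
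\end{proof}

For one output we can exhibit a sphere that cannot be filled, together with the cost of filling it.

\begin{theorem}\label{thm:barrier}
Consider two-layer networks with one output, and let $r$ be the least width at which loss below $\alpha$ is reached. Suppose that it is reached by a network $\theta^*$ of width $r$ with output weights of both signs. Then for every width $n>r$ there is a map $\Sph^{n-r}\to S_\alpha$ with the following properties.
\begin{enumerate}
\item All of its values compute the same function as $\theta^*$.
\item Every null-homotopy of it in parameter space passes through a network with fewer than $r$ non-zero output weights.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $v_i^*$ and $a_i^*$ be the incoming parameters and output weights of $\theta^*$. By minimality all $a_i^*$ are non-zero, and we may assume $a_1^*>0>a_2^*$. Put $J=\{1,2,r+1,\dots,n\}$, $\delta=1/(2n)$ and
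\[
\Sigma=\Big\{t\in\RR^J:\ \sum_jt_j=0,\ \sum_j|t_j|=2\Big\}\cong\Sph^{n-r}.
\]
Every $t\in\Sigma$ has a coordinate above $\delta$ and one below $-\delta$. Define a network $\theta(t)$ as follows. Neurons $3,\dots,r$ are those of $\theta^*$. Neuron $j\in J$ has incoming parameters $v_1^*$ if $t_j\ge\delta$ and $v_2^*$ if $t_j\le-\delta$, interpolated linearly in between. Its output weight is
\[
a_j(t)=a_1^*\frac{(t_j-\delta)_+}{\sum_{i\in J}(t_i-\delta)_+}+a_2^*\frac{(-t_j-\delta)_+}{\sum_{i\in J}(-t_i-\delta)_+}.
\]
The first property is then immediate.

For the second, define $h:\RR^n\to\RR^{n-r+1}$ by
\[
h(a)=\Big(\min_{1\le i\le r}\mathrm{sign}(a_i^*)\,a_i,\ a_{r+1},\dots,a_n\Big).
\]
If $h(a)=0$, then $a$ has fewer than $r$ non-zero entries. So it suffices to show that $t\mapsto h(a(t))$ is not null-homotopic in $\RR^{n-r+1}\setminus\{0\}$. Moving $a_j(t)$ linearly to $t_j$ for $j\in J$ keeps at least $r$ entries non-zero. This deforms our map to
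\[
t\mapsto\big(\min\{t_1,-t_2,|a_3^*|,\dots,|a_r^*|\},\ t_{r+1},\dots,t_n\big).
\]
Only the point $(1,-1,0,\dots,0)$ is sent to the positive first half-axis. Near that point, $t_{r+1},\dots,t_n$ are local coordinates on $\Sigma$. Hence the map has degree $\pm1$.
\end{proof}

For ReLU, the sign condition holds whenever no convex or concave function has loss below $\alpha$. Filling the sphere raises the loss from $\Phi(\theta^*)$ to at least the optimal loss at width $r-1$, however large $n$ is. Together with Theorem \ref{thm:conn}, this places the first hole of $S_\alpha$ in a dimension between $n-N$ and $n-r$.

The last result shows that Theorem \ref{thm:conn} and the bound $d+1$ are sharp. The determinant sign used in \cite{Nguyen21} detects the two components of an orthogonal group. At larger widths, a Stiefel manifold takes the place of that group.

\begin{theorem}\label{thm:auto}
Consider a two-layer ReLU network of width $n\ge d+1$ with $d$ outputs and loss $\|F_2-X\|^2$. Suppose that the convex hull of the samples contains the ball of radius $\rho$ about the origin, and let $0<\alpha\le\rho^2$.
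\begin{enumerate}
\item If $n\ge d+2$, then $\beta(S_\alpha)\ge d+1$. Thus $\beta(S_\alpha)=d+1$ for all $n>(d+1)N$.
\item If $N=d+1$ and $n=N+k$, then $S_\alpha$ is not $k$-connected.
\item If $d\ge2$, the quotient of $S_\alpha$ by all permutations of the neurons is not contractible.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal V=\{Q\in\RR^{n\times d}:Q^TQ=I,\ \ones^TQ=0\}$, the Stiefel manifold of $d$-frames in a space of dimension $n-1$. We show that it is a retract of $S_\alpha$.

Put $c=\max_i\|x_i\|$, and embed $\mathcal V$ by $(W_1,b_1,W_2)=(Q^T,c\ones,Q)$. The rows of $Q$ have norm at most one, so all preactivations are non-negative. The output is $(XQ^T+c\ones\ones^T)Q=X$, and the loss is zero.

Conversely, let $\theta\in S_\alpha$ and let $\xi\in\RR^d$ be a unit vector. Some sample has $\langle x_i,\xi\rangle\ge\rho$, and its output lies at distance less than $\rho$ from it. So $F_1W_2\xi$ has a positive entry. The entries of $F_1$ are non-negative, so $W_2\xi$ has a positive entry. Using $-\xi$, it also has a negative entry. Hence $W_2\xi$ is not a multiple of $\ones$, and $C=(I-\ones\ones^T/n)W_2$ has rank $d$. The map $\theta\mapsto C(C^TC)^{-1/2}$ is the required retraction. Both it and the embedding commute with permutations of the neurons.

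(1) The ring $H^*(\mathcal V;\mathbb F_2)$ contains $d$ classes, of degrees $n-1-d,\dots,n-2$, whose product is non-zero \cite{Borel}. These degrees are positive, and the retraction makes this ring inject into $H^*(S_\alpha;\mathbb F_2)$. On a space covered by $d$ basins, every product of $d$ classes of positive degree vanishes \cite{CLOT}. So $\beta(S_\alpha)\ge d+1$, and Theorem \ref{thm:upper} gives equality for $n>(d+1)N$.

(2) Here $k=n-1-d$. If $k=0$, then $\mathcal V$ is the orthogonal group and is disconnected. If $k\ge1$, then $\pi_k(\mathcal V)$ is $\mathbb Z$ or $\mathbb Z/2$ \cite[\S25]{Steenrod}. A retract of a $k$-connected space would be $k$-connected.

(3) The quotient $\mathcal V/\mathfrak S_n$ is a retract of $S_\alpha/\mathfrak S_n$. Its rational homology is the invariant part of that of $\mathcal V$. So its Euler characteristic is the average of the Lefschetz numbers of the maps $Q\mapsto PQ$ over the permutation matrices $P$.

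Choose $R\in SO(d)$ of infinite order. The map $Q\mapsto PQ$ is homotopic to $Q\mapsto PQR$. The latter has no fixed point, since iterating $PQR=Q$ would give $R^{n!}=I$. Thus all the Lefschetz numbers vanish. The space $\mathcal V/\mathfrak S_n$ has Euler characteristic zero, and cannot be a retract of a contractible space.
\end{proof}

\end{document}
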